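# Tradeoff-Free Off-Policy Interval Estimation under Unknown Adaptive Behavior Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-sample confidence intervals (CIs) for the value of a target policy in a discounted Markov decision process, using data logged by unknown behavior policies that may react to earlier outcomes. The neutral CI of Zhou, Li, Zhu and Qu has a length bound of order $CH^2\sqrt{\mathrm{complexity}/n}$, where $C$ bounds the importance weights and $H$ is the effective horizon. We construct a subinterval of it that remains valid whenever the value function is realizable. If the weight class contains the density ratio of every time window of the log, the new length is $O(\sqrt{CH^3\log(1/\delta)/n})$ plus a remainder of order $1/n$, up to logarithms. The complexities of the function classes enter only the remainder, and the leading term is minimax optimal even for independent data. We assume no mixing, no convergence or bounded drift of the behavior policies, and no Bellman completeness. We also prove that if the weight class is correct only for the whole sample, or for a fixed number of blocks, every method must pay the square root of the complexity.

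## 1. Introduction

Off-policy evaluation (OPE) estimates the return of a new policy from data collected under other policies. In applications such as mobile health, those policies are revised as outcomes arrive, and the revisions are seldom recorded. A useful CI must tolerate both features.

Many OPE methods reweight the data by marginalized importance weights [10]. For independent samples, Uehara et al. [13] obtained a leading error term free of function-class complexity under completeness conditions. Van der Laan and Kallus [14, 15] recently showed that realizability suffices to estimate the weight and the value function. Li and Jiang [8] proved dimension-free bounds for independent finite-horizon trajectories.

For interval estimation, Jiang and Huang [6] introduced value intervals that tolerate a misspecified weight class. Feng et al. [3], Zanette and Wainwright [16], and Zhou et al. [17] gave finite-sample CIs for dependent data. Their $n^{-1/2}$ terms scale with the complexity of the weight class or, for a kernel ball, with its radius. Enlarging the class thus lowers the bias but raises the uncertainty. Zhou et al. proposed a complexity-free deviation bound to remove this tradeoff for general classes, but that inequality does not hold (Remark 3.1).

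Adaptive sampling is better understood in simpler models. Known propensities permit adaptive weighting in bandits [5]. In linear regression, predictable weights reduce the bias due to adaptivity, although a dimension factor is unavoidable in general [2, 7]. In our problem the propensities and the target visitation are both unknown, and the Bellman errors belong to no known class.

Our contributions are as follows. First, we give a CI that lies inside the neutral CI of [17] and is valid under the same data condition (Theorem 3.1).

Second, we show that its leading term is free of both function classes (Theorem 5.1). Compared with Theorem 6.1 of [17], this term also improves by a factor $\sqrt{CH}$. To our knowledge, it is the first such bound for general classes, without completeness, under unknown adaptive behavior. The main tool is an online rule that thins the log so that it resembles the target visitation.

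Third, we prove two lower bounds (Theorem 5.2). One shows that the leading term is optimal. The other concerns our weight assumption, which is stronger than that of [17]: even exact realizability on the whole sample cannot remove the tradeoff.

Section 2 sets out the model. Sections 3 and 4 construct the interval, Section 5 states its guarantees, and Section 6 concludes. Proofs are in the appendix.

## 2. Preliminaries

### 2.1. Markov Decision Process

Consider an MDP with transition kernel $\mathsf P$, reward $r(s,a)\in[0,1]$, initial state $s^0$ and discount $\gamma$. Put $H=1/(1-\gamma)$, $x=(s,a)$ and $z=(x,s')$. The target policy $\pi$ has action-value function $q^\pi$, return $J(\pi)$ and normalized discounted visitation $d$. For a function $f$ of $x$, write
$$f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a),\qquad \Delta f(z)=f(x)-\gamma f(s',\pi),\qquad e_f=r-\Delta f .$$
For a measure $\nu$ on state-action pairs, $\nu[h]$ integrates $h(z)$ with $s'\sim\mathsf P(\cdot|x)$. The Bellman flow equation states that, for bounded $f$,
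$$d[\Delta f]=f(s^0,\pi)/H. \tag{1}$$

We observe $z_1,\dots,z_n$ and their rewards under the data condition of [17]. That is, for some filtration $(\mathcal F_t)$, the variables $z_1,\dots,z_{t-1},x_t$ are $\mathcal F_t$-measurable and $s'_t\mid\mathcal F_t\sim\mathsf P(\cdot|x_t)$. The choice of $x_t$ is unrestricted.

The weight class $\Omega$ is finite, with values in $[0,C]$ and $C\ge1$. The value class $\mathcal Q$ has values in $[0,H]$ and a finite $1/n$-net $\mathcal Q_0\subseteq\mathcal Q$ in the supremum norm. We use nets because pseudo-dimension alone does not control uniform martingale deviations [11].

### 2.2. Marginalized Importance Weights on Time Windows

Group the $n=2m\ell$ transitions into $2m$ consecutive batches of length $\ell\ge1$, for example episodes. Let $(\mathcal H_i)$ be a filtration such that the batches before $i$ are $\mathcal H_i$-measurable and $\mathcal H_i\subseteq\mathcal F_t$ for $t$ in batch $i$. Let $\mu_i$ be the conditional law of $x_t$ given $\mathcal H_i$, averaged over $t$ in batch $i$. Let $\mathbb P_i$ be the empirical measure of that batch.

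A *window* $I$ is a set of consecutive batches, and $\mu_I,\mathbb P_I$ denote averages over it. Its importance weight $\tau_I$ is the density of $d$ with respect to $\mu_I$. This weight is random, since the behavior depends on earlier outcomes. The first $m$ batches form the *pilot*, with subscript $0$. We write $\mathbb P_{\rm all}$ for the average over the whole sample.

Fix $\delta\in(0,1/2)$ and set
$$L=\ell\log\frac{n|\Omega||\mathcal Q_0|}{\delta},\qquad L_\delta=\log\frac6\delta,\qquad \epsilon=\frac{CHL}{n},\qquad W=4C .$$
The letter $c$ and the symbol $\lesssim$ refer to absolute constants.

## 3. Off-Policy Confidence Interval Estimation

### 3.1. Bias and Uncertainty Tradeoff

Let $\Phi(q,\tau)=q(s^0,\pi)+H\,\mathbb P_{\rm all}[\tau e_q]$. For a finite class, the neutral CI of [17] takes the form
$$\Big[\max_{\tau\in\Omega}\inf_{q\in\mathcal Q}\Phi-\rho_n,\ \min_{\tau\in\Omega}\sup_{q\in\mathcal Q}\Phi+\rho_n\Big],\qquad \rho_n=CH^2\sqrt{\frac{\log(6|\Omega|/\delta)}{2n}}. \tag{2}$$
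The factor $\log|\Omega|$ pays for selecting a weight after seeing the noise.

**Remark 3.1.** Theorem 4.2 of [17] rests on the claim that $\sup_{\tau\in\Omega}\mathbb P_{\rm all}[\tau e_{q^\pi}-\lambda^-\mathbb G(\tau)]=O(n^{-1/2})$ for every class $\Omega$. Take $\lambda^-=1$, $\mathbb G(u)=(u-1)^2/2$, and all weights with values in $[0,2]$. If the $x_t$ are distinct and the residuals are independent and uniform on $\{\pm1/2\}$, the supremum is $\mathbb P_{\rm all}[e_{q^\pi}]+1/8\to1/8$. The supermartingale in their Lemma 4.1 controls the opposite tail.

### 3.2. The Proposed Interval

We first estimate the pilot weight. For $\tau,\sigma\in\Omega$, let $v=(\tau-\sigma)/(\tau+\sigma)$, with $0/0=0$, and $f=2v-v^2$. Define
$$\hat\tau\in\arg\min_{\tau\in\Omega}\max_{\sigma\in\Omega}\Big\{\mathbb P_0\big[\tau\Delta f-\tfrac1{128}\tau(\Delta f)^2\big]-f(s^0,\pi)/H\Big\},\qquad \hat d[h]=\mathbb P_0[\hat\tau h]. \tag{3}$$
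The bounded pairwise tests follow the idea of $\rho$-estimation [1]. That weight realizability suffices here reflects the divergence contraction identified in [14].

Next, for each batch $i>m$, let $U_i$ be an *acceptance set* of state-action pairs, computed from earlier batches. Put
$$\hat\Lambda[h]=\frac Wm\sum_{i>m}\mathbb P_i[1_{U_i}h],\qquad \Lambda[h]=\frac Wm\sum_{i>m}\mu_i[1_{U_i}h].$$
With $\lambda=\min\{1/(2WH),\sqrt{L_\delta/(CHn)}\}$, let $\widehat{\mathcal Q}$ consist of all $q\in\mathcal Q$ satisfying
$$H\,|\mathbb P_{\rm all}[\tau e_q]|\le\rho_n\quad\text{for all }\tau\in\Omega, \tag{4}$$
$$\hat d[(\bar q-q)e_q]\le\frac{\hat d[(\bar q-q)^2]}{16H}+\frac{4CH^3}{n}\log\frac{3|\Omega||\mathcal Q_0|}{\delta}\quad\text{for all }\bar q\in\mathcal Q_0, \tag{5}$$
$$|\hat\Lambda[e_q]|\le\lambda W\hat\Lambda[e_q^2]+\frac{2L_\delta}{\lambda n}. \tag{6}$$
We report
$$\mathrm{CI}=\Big[\inf_{q\in\widehat{\mathcal Q}}q(s^0,\pi),\ \sup_{q\in\widehat{\mathcal Q}}q(s^0,\pi)\Big].$$

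Confidence sets of this form appear in [3, 16]. Constraint (5) localizes $q$ in the target norm, as occupancy weighting does in [15]. Constraint (6) uses a single predictable weight sequence and so needs no union bound.

**Theorem 3.1 (Validity).** *For any predictable acceptance sets, CI is contained in (2). If $q^\pi\in\mathcal Q$, then $q^\pi\in\widehat{\mathcal Q}$, and hence $J(\pi)\in\mathrm{CI}$, with probability at least $1-\delta$.*

## 4. Removing the Tradeoff by Online Thinning

The interval is short when $\Lambda$ is close to $d$. In a finite bandit one achieves this by keeping observations of each arm until a quota is full. In a large state space, however, the logger can overfill a succession of small regions, each before the analyst notices. We therefore let the members of $\Omega$ vote on where overfilling may occur. As in the halving algorithm [9], each detected failure removes a constant fraction of the voters.

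### 4.1. Estimating the Supply of a Window

For a window $I$ after the pilot, let $\iota=W|I|/m$, $A_I=\iota\mu_I$ and $\hat A_I=\iota\mathbb P_I$. Accepting the whole window supplies density $a_I=\iota/\tau_I$ relative to $d$.

For $\sigma,\sigma'\in\Omega$, put $p_\sigma=\iota/(\iota+\sigma)$ and $\phi=(p_{\sigma'}-p_\sigma)/(p_{\sigma'}+p_\sigma)$. Define
$$\hat\sigma_I\in\arg\min_{\sigma}\max_{\sigma'}\Big\{\hat A_I\big[(1-p_\sigma)(\phi-\phi^2/4)\big]-\hat d\big[p_\sigma(\phi+\phi^2/4)\big]\Big\}. \tag{7}$$
The estimated supply is $\hat a_I=\iota/\hat\sigma_I\in(0,\infty]$.

### 4.2. Acceptance Algorithm

Let $K=\lceil CH^2L\rceil$ and $\zeta=c_0\epsilon$, where $c_0$ is a sufficiently large absolute constant. If $K>m$, take every $U_i$ empty. Otherwise, split the last $m$ batches into $K$ consecutive *epochs* of at most $2m/K$ batches each.

**Algorithm 1.**

1. Initialize the remaining quota $R\equiv1$. Put $b_\sigma=\min\{1,8W/(K\sigma)\}$ and $V_0=\{\sigma\in\Omega:\hat d[b_\sigma]\le16W/K+\zeta\}$.
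2. At the start of each epoch, set $V=V_0$. Repeat steps 3–6, which form one *stretch*, until the epoch is exhausted.
3. Let $U$ contain those $x$ for which $b_\sigma(x)<R(x)$ for at least half of the $\sigma\in V$. If $V$ is empty, take $U$ empty.
4. Assign $U_i=U$ to successive batches. After each one, let $I$ be the batches of the stretch so far and $O_I=U\cap\{\hat a_I>R\}$. Stop if $\hat A_I(O_I)>\zeta$ (an *alarm*) or if the epoch ends.
5. After an alarm, delete from $V$ every $\sigma$ with $\hat A_I(O_I\cap\{b_\sigma<R\})>\hat A_I(O_I)/4$. Then remove the alarm batch from $I$.
6. If $I$ is nonempty, replace $R$ by $(R-\hat a_I)_+$ on $U$.

Computing these weights takes time polynomial in $n$ and $|\Omega|$.

## 5. Theoretical Properties

### 5.1. Finite Sample Bound

**Assumption 1.** $q^\pi\in\mathcal Q$.

**Assumption 2.** Almost surely, every window $I$ satisfies $d\ll\mu_I$ and $\min_{\sigma\in\Omega}\mu_I[|\sigma-\tau_I|]\le1/n$.

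The tolerance lets $\Omega$ be a net of an infinite class. For identically distributed independent data, Assumption 2 follows from ordinary weight realizability.

For an adaptive example, suppose each episode uses one of $k$ unknown policies, selected by an arbitrary unrecorded rule, and their ratios lie in a class $\Omega_1$. Every $\tau_I$ is then a weighted harmonic mean of these ratios. The assumption holds with $\log|\Omega|\le k\log((n+1)|\Omega_1|)$. The selection frequencies need not converge, and the $k$ distributions need not dominate one another.

Let $S=K(1+3\log|\Omega|)$.

**Proposition 5.1 (Online balance).** *Suppose Assumption 2 holds and $S\epsilon\le1/8$. With probability at least $1-\delta$, Algorithm 1 gives, simultaneously for all bounded $h$,*
$$|\Lambda[h]-d[h]|\lesssim\sqrt{(C/K+S\epsilon)\,d[h^2]}+S\epsilon\|h\|_\infty. \tag{8}$$

Since (8) covers every bounded function, it covers the unknown Bellman errors. This is why no completeness condition is needed.

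**Theorem 5.1 (Tradeoff-free CI).** *Under Assumptions 1 and 2, with probability at least $1-2\delta$, the interval built from Algorithm 1 contains $J(\pi)$ and satisfies*
$$|\mathrm{CI}|\ \lesssim\ \sqrt{\frac{CH^3\log(1/\delta)}{n}}+\frac{C^2H^5L^2\log(2|\Omega|)}{n}.$$

The first term dominates once $n\ge C^3H^7L^6$. For fixed $C,H,\ell,\delta$, the log-sizes of both classes may therefore grow like $n^{1/6}$ without changing the order of the length. The batch length also enters only the remainder.

### 5.2. Lower Bounds

**Theorem 5.2.** *There is an absolute $c>0$ such that the following hold for $\gamma\ge1/2$, $C\ge8$ and $\ell=1$.*

*(a) Let $\delta<1/64$ and $n\ge CH\log(1/\delta)$. There are two problems with independent data, satisfying Assumptions 1 and 2 with $|\Omega|,|\mathcal Q|\le2$, such that every estimator errs by at least $c\sqrt{CH^3\log(1/\delta)/n}$ with probability above $2\delta$ on one of them.*

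*(b) Partition time into $T$ consecutive blocks of length at least $3(T+1)$, and let $T^3/c\le L_*\le n/(CH)$. There are classes with $\log(|\Omega||\mathcal Q|)\le L_*$ such that, for every estimator $\hat J$, some MDP and logging process satisfy:*

- *$q^\pi\in\mathcal Q$, and $\tau_I\in\Omega$ for every union $I$ of consecutive blocks;*
- *$|\hat J-J(\pi)|\ge c^T\sqrt{CH^3L_*/n}$ with probability at least $1/3$.*

With $T=1$, part (b) shows that the tradeoff is unavoidable for a weight model that is correct only on the whole sample. No fixed number of blocks removes it.

## 6. Discussion

A weight class that describes every window of the log yields the optimal independent-data rate at first order, however the behavior adapts. If that description fails, coverage and the guarantee of (2) remain.

We do not know whether the cubic complexity dependence or the horizon factor in the remainder is necessary. The constants have not been optimized, and the algorithm enumerates $\Omega$. An implementation based on optimization oracles would be a useful next step.

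## Appendix: Technical Proofs

Let $\chi(u,v)=(u-v)^2/(u+v)$ for $u,v\ge0$. This function is 3-Lipschitz in each argument and satisfies
$$\chi\le|u-v|\le\sqrt{2v\chi}+\chi,\qquad u\le2v+6\chi. \tag{9}$$
The upper bound on $|u-v|$ follows from $(u-v)^2\le\chi\,(2v+|u-v|)$. The last bound follows by considering $u\ge2v$.

We also use
$$2d[f\Delta f]\ge d[(\Delta f)^2]+d[f^2]/H. \tag{10}$$
Indeed, $2f\Delta f-(\Delta f)^2=f^2-\gamma^2f(s',\pi)^2$. Jensen's inequality and (1), applied to $f^2$, give $\gamma d[f(s',\pi)^2]\le d[f^2]$.

### A.1. Proof of Theorem 3.1

Constraint (4) says $|q(s^0,\pi)-\Phi(q,\tau)|\le\rho_n$, which proves containment.

Given $\mathcal F_t$, the residual $e_t=e_{q^\pi}(z_t)$ has mean zero and lies in an interval of length $H$. By the Azuma–Hoeffding inequality, $q^\pi$ violates (4) with probability at most $\delta/3$.

For fixed $\tau,\bar q$, let $\psi_t=\tau(x_t)(\bar q-q^\pi)(x_t)$. Hoeffding's lemma gives
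$$\sum\psi_te_t\le\frac{\theta H^2}8\sum\psi_t^2+\frac\eta\theta$$
with probability at least $1-e^{-\eta}$, the sums running over the pilot. Take $\theta=1/(2CH^3)$, use $\tau^2\le C\tau$, and apply a union bound. Then (5) fails with probability at most $\delta/3$.

Finally, $X_t=\pm\lambda W1_{U_i}(x_t)e_t$ is a martingale difference with $|X_t|\le1/2$. Apply Markov's inequality to $\prod(1+X_t)$ and use $\log(1+X)\ge X-X^2$. Then (6) fails with probability at most $2e^{-L_\delta}=\delta/3$. ∎

### A.2. Concentration and Weight Estimation

Let $I$ be a fixed window, let $h_i$ be $\mathcal H_i$-measurable, and let the constant $\theta>0$ satisfy $\theta\|h_i\|_\infty\le1$. With probability at least $1-2e^{-\eta}$,
$$\Big|\sum_{i\in I}(\mathbb P_i-\mu_i)[h_i]\Big|\le\theta\sum_{i\in I}\mu_i[h_i^2]+\eta/\theta. \tag{11}$$
This follows from the exponential supermartingale, using $e^y\le1+y+y^2$ for $|y|\le1$ and $(\mathbb P_i[h_i])^2\le\mathbb P_i[h_i^2]$.

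We apply (11) at most $(n|\Omega||\mathcal Q_0|)^c$ times. With $\eta=c'L/\ell$, all applications hold on one event of probability at least $1-\delta$. We work on this event, under Assumption 2, through Section A.4. Note that $\eta/m\lesssim L/n$. Let $\sigma_I\in\Omega$ attain the minimum in Assumption 2.

**Lemma A.1.** $D:=\mu_0[\chi(\hat\tau,\tau_0)]\lesssim\epsilon$.

*Proof.* For a pair $\tau,\sigma$, put $B=\mu_0[(\tau-\tau_0)\Delta f]$ and $Y=\mu_0[\tau(\Delta f)^2]$. We have $|\Delta f|\le4$. By (1) and (11) with $\theta=1/(512C)$, the expression in braces in (3) lies between
$$B-3Y/256-cCL/n\qquad\text{and}\qquad B+cCL/n.$$
For $\tau=\sigma_0$ we have $B\le4/n$. Hence the minimum in (3) is $\lesssim CL/n$.

Now take $\tau=\hat\tau$ and $\sigma=\sigma_0$. Write $v_*=(\tau-\tau_0)/(\tau+\tau_0)$ and $v'=v(s',a')$, where $a'\sim\pi(\cdot|s')$ is included in the integrals. Define
$$\mathcal D=\mu_0\big[(\tau+\tau_0)\{(1-\gamma)v_*^2+\gamma(v'-v_*)^2\}\big],\qquad\Gamma=\mu_0[(\tau+\tau_0)(v-v_*)^2].$$
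For every real $y$,
$$\tau(2y-y^2)-\tau_0(2y+y^2)=(\tau+\tau_0)\{v_*^2-(y-v_*)^2\}.$$
Since $\tilde f=2v+v^2\ge f$, equation (1) gives $d[\Delta f]\le d[\Delta\tilde f]$. Applying the identity with $y=v$ and $y=v'$ yields
$$B\ge\mu_0[\tau\Delta f-\tau_0\Delta\tilde f]=\mathcal D-\Gamma.$$

The map $y\mapsto2y-y^2$ is 4-Lipschitz on $[-1,1]$. By Jensen's inequality,
$$Y\le16\mu_0\big[\tau\{(1-\gamma)v^2+\gamma(v-v')^2\}\big]\le32(\mathcal D+\Gamma).$$
Where $\tau>0$,
$$(\tau+\tau_0)(v-v_*)^2=\frac{4\tau^2(\sigma-\tau_0)^2}{(\tau+\sigma)^2(\tau+\tau_0)}\le4\chi(\sigma,\tau_0).$$
The same upper bound is immediate where $\tau=0$, so $\Gamma\le4/n$. Therefore $\tfrac58\mathcal D\le\tfrac{11}8\Gamma+cCL/n$. The claim follows from $D\le H\mathcal D$. ∎

By (9) and Cauchy–Schwarz, for $|h|\le1$,
$$|\mu_0[\hat\tau h]-d[h]|\le\sqrt{2D\,d[h^2]}+D,\qquad\mu_0[\hat\tau h^2]\le2d[h^2]+2D.$$
Combine these with (11), applied to $\tau h$ for all $\tau\in\Omega$ with $\theta=1/(400C)$. For $(\hat\nu,\nu)=(\hat d,d)$ this gives
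$$|\hat\nu[h]-\nu[h]|\le\nu[h^2]/100+c\epsilon. \tag{12}$$
The same inequality follows directly from (11) for $(\hat A_I,A_I)$ and $(\hat\Lambda,\Lambda)$.

We need (12) only for the following functions, rescaled to be bounded by one. Here $g=q-q^\pi$ with $q\in\mathcal Q_0$.

- For $\hat d$: the functions in (7), the $b_\sigma$, and $g\Delta g-g^2/(8H)$.
- For $\hat A_I$: the functions in (7), the indicators of $U\cap\{\iota/\sigma'>R\}$, and those of its intersections with $\{b_\sigma<R\}$. The pair $(U,R)$ is the one in force at the first batch of $I$, so these functions are predictable.
- For $\hat\Lambda$: $\Delta g$ and $e_q^2$.

Passing from $\mathcal Q_0$ to $\mathcal Q$ changes (12) by $O(C/n)$, which is absorbed.

For a window $I$ after the pilot, write
$$\nu_I=A_I+d,\qquad p=\frac{\iota}{\iota+\tau_I},\qquad\hat p=p_{\hat\sigma_I}.$$
Then $A_I=p\,\nu_I$ and $d=(1-p)\nu_I$.

**Lemma A.2.** *Every such window satisfies $\nu_I[\chi(\hat p,p)]\lesssim\epsilon$.*

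*Proof.* Direct calculation gives $\nu_I[|p_{\sigma_I}-p|]\le\mu_I[|\sigma_I-\tau_I|]\le1/n$. The population version of the braces in (7) is $\nu_I[(p-p_\sigma)\phi]-Y/4$, where
$$Y=A_I[(1-p_\sigma)\phi^2]+d[p_\sigma\phi^2]\le\nu_I[(p+p_\sigma)\phi^2].$$
By (12), the empirical version differs from it by at most $Y/4+c\epsilon$. The criterion at $\sigma=\sigma_I$ is therefore $\lesssim\epsilon$.

At $\sigma=\hat\sigma_I$, the choice $\sigma'=\sigma_I$ shows that the criterion is at least
$$\tfrac12\nu_I[\chi(\hat p,p_{\sigma_I})]-\tfrac3{2n}-c\epsilon.$$
Compare the two bounds and use the Lipschitz property of $\chi$. ∎

### A.3. Proof of Proposition 5.1

The constants above do not depend on $c_0$. We choose $c_0$ in Steps 1 and 2.

*Step 1: screening.* For an epoch $E$, put $\sigma=\sigma_E$. Then
$$d[b_\sigma]\le\mu_E[\sigma b_\sigma]+1/n\le8W/K+1/n.$$
By (12), $\sigma_E\in V_0$ when $c_0$ is large. Conversely, (12) gives
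$$\max_{\sigma\in V_0}d[b_\sigma]\lesssim C/K+\epsilon. \tag{13}$$

*Step 2: $\sigma_E$ is never deleted during $E$.* Let $I\subseteq E$ end in an alarm, and put $Z=O_I\cap\{b_{\sigma_E}<R\}$. Since $R\le1$, on $Z$ we have $b_{\sigma_E}=8W/(K\sigma_E)<1$.

On $Z\cap\{\tau_E<\sigma_E/2\}$, we have $|\sigma_E-\tau_E|>4W/K$. Since $A_I\le(2W/K)\mu_E$, Markov's inequality bounds the $A_I$-mass of this set by $1/(2n)$.

On the rest of $Z$, use $|I|\mu_I\le|E|\mu_E$. It implies, $\mu_I$-almost everywhere,
$$a_I\le\frac{2W}{K\tau_E}\le\frac{b_{\sigma_E}}2<\frac R2.$$
Thus $a_I\le1/2$ and $\hat a_I>2a_I$. It follows that $\hat p\ge3p/2$, and hence $p\le10\chi(\hat p,p)$.

Lemma A.2 now gives $A_I(Z)\lesssim\epsilon$. By (12), for large $c_0$,
$$\hat A_I(Z)\le\zeta/4<\hat A_I(O_I)/4.$$
So $\sigma_E$ survives.

*Step 3: counting stretches.* Every point of $O_I$ satisfies $b_\sigma<R$ for at least half of $V$. The fractions $\hat A_I(O_I\cap\{b_\sigma<R\})/\hat A_I(O_I)$ therefore average at least $1/2$ over $V$. At least a third of them exceed $1/4$, so each alarm deletes at least a third of $V$.

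By Step 2, an epoch has at most $3\log|\Omega|$ alarms. There are at most $S$ stretches in all. Also $S\le m/4$, since $\epsilon\ge1/(2m)$ and $S\epsilon\le1/8$.

*Step 4: accuracy of one update.* Let $I$ be the window used in step 6 of the algorithm, and let $R^+$ be the updated quota. We claim
$$\big|A_I[1_Uh]-d[(R-R^+)h]\big|\lesssim\sqrt{\epsilon\,d[(R-R^+)h^2]}+\epsilon\|h\|_\infty. \tag{14}$$
This is trivial for empty $I$. Otherwise $I$ raised no alarm, so (12) gives $A_I(O_I)\lesssim\epsilon$.

On $O_I$ we have $R-R^+=R\le\min\{1,\hat a_I\}\le2\hat p$. By (9),
$$d[R1_{O_I}]\le4A_I(O_I)+12\nu_I[\chi(\hat p,p)]\lesssim\epsilon.$$
Thus $O_I$ contributes $\lesssim\epsilon\|h\|_\infty$ to (14).

On $U\setminus O_I$ we have $R-R^+=\hat a_I\le1$ and $\hat p\le1/2$. There,
$$A_I-\hat a_I\,d=\frac{p-\hat p}{1-\hat p}\,\nu_I.$$
Where $p>3/4$, we have $|p-\hat p|\le8\chi$. Where $p\le3/4$, we have $\hat p\,\nu_I\le4\hat a_I\,d$, and (9) gives $|p-\hat p|\le\sqrt{2\hat p\chi}+\chi$. Cauchy–Schwarz and Lemma A.2 prove (14).

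Let $R_*$ be the final quota. The decrements $R-R^+$ sum to $1-R_*\le1$, and each alarm batch adds mass at most $W/m\lesssim\epsilon$ to $\Lambda$. Summing (14) and applying Cauchy–Schwarz gives
$$|\Lambda[h]-d[(1-R_*)h]|\lesssim\sqrt{S\epsilon\,d[h^2]}+S\epsilon\|h\|_\infty. \tag{15}$$

*Step 5: the unfilled quota.* Fix $x$ with $R_*(x)>0$. Since $\hat\sigma_I\le C$, we have $\hat a_I\ge4|I|/m$. Hence $x\in U_i$ for at most $m/4$ non-alarm batches. There are at most $m/4$ alarm batches, so $x\notin U_i$ for at least $m/2$ batches.

Let $\bar b_i$ be the average of $b_\sigma$ over the voters at batch $i$. If $x\notin U_i$, more than half of them have $b_\sigma(x)\ge R_*(x)$, so $\bar b_i(x)\ge R_*(x)/2$. Therefore
$$R_*\le\frac4m\sum_{i>m}\bar b_i.$$
By (13), $d[R_*^2]\le d[R_*]\lesssim C/K+\epsilon$. Combine this with (15) and $|d[R_*h]|\le\sqrt{d[R_*^2]\,d[h^2]}$. ∎

### A.4. Proof of Theorem 5.1

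The claimed remainder has order $H^2S\epsilon$, and the length never exceeds $H$. We may therefore assume $HS\epsilon\le1/8$. Work also on the event $q^\pi\in\widehat{\mathcal Q}$. Fix $q\in\widehat{\mathcal Q}$ and put $g=q-q^\pi$ and $G=\Delta g=e_{q^\pi}-e_q$.

*Localization.* Apply (5) to $q$ with $\bar q$ nearest to $q^\pi$, and to $q^\pi$ with $\bar q$ nearest to $q$. The net errors are $O(CH/n)$. Adding the two inequalities gives
$$\hat d[\Psi]\le cH^2\epsilon,\qquad\text{where }\Psi=gG-g^2/(8H).$$
Let $\mathcal E=d[G^2]+d[g^2]/H$. By (10), $d[\Psi]\ge3\mathcal E/8$. Also $|\Psi|\le3H^2$ and $d[\Psi^2]\le2H^2\mathcal E$. Applying (12) to $\Psi/(3H^2)$ yields $3\mathcal E/8\le\mathcal E/100+cH^2\epsilon$. Hence
$$d[G^2]\lesssim H^2\epsilon. \tag{16}$$

*The radius in (6).* The conditional mean of $\Delta q^\pi$ given $x$ is $r$. By (10),
$$d[e_{q^\pi}^2]\le d[(\Delta q^\pi)^2]\le2d[q^\pi r]\le2H.$$
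Together with (16), this gives $d[e_q^2]\lesssim H$. Since $|e_q|\le H$ and $H^2(C/K+S\epsilon)\lesssim H$, inequalities (8) and (12) give $\hat\Lambda[e_q^2]\lesssim H$. The same bound holds for $q^\pi$. Applying (6) to both functions gives
$$|\hat\Lambda[G]|\lesssim\sqrt{CHL_\delta/n}+\epsilon. \tag{17}$$

*Transfer to the target.* By (12), $|(\hat\Lambda-\Lambda)[G]|\lesssim\Lambda[G^2]/H+H\epsilon$. Apply (8) to $G$ and $G^2$, and use (16) and $K\ge CH^2L$:
$$|\hat\Lambda[G]-d[G]|\lesssim\sqrt{(C/K+S\epsilon)H^2\epsilon}+HS\epsilon\lesssim\sqrt{CH/n}+HS\epsilon.$$
By (1) and (17),
$$|q(s^0,\pi)-J(\pi)|=H|d[G]|\lesssim\sqrt{CH^3L_\delta/n}+H^2S\epsilon.$$
This holds for every $q\in\widehat{\mathcal Q}$, which proves the theorem. ∎

### A.5. Proof of Theorem 5.2

Both constructions have one action and three absorbing states: *good*, with reward one, and *bad* and *dummy*, with reward zero. Every other state has reward zero. It *moves* with probability $\kappa=(1-\gamma)/\gamma\le2/H$ and otherwise stays put. Its value is therefore half the mean value reached by a move.

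In each round, the logger samples each of $s^0$, good and bad with probability $1/C$. Any unassigned probability goes to the unreachable dummy state.

**Part (a).** A move from $s^0$ leads to good with probability $1/2$ or $1/2+\theta$, and otherwise to bad. The two returns differ by $\theta H/2$. The Kullback–Leibler (KL) divergence between the samples is at most $8n\theta^2/(CH)$.

Take $\theta=\frac14\sqrt{CH\log(1/\delta)/n}$. Any test has an error probability of at least $\frac14e^{-\mathrm{KL}}$ [12, Theorem 2.2]. This is at least $\sqrt\delta/4>2\delta$.

**Part (b).** We hide structure in randomly labelled states, as in [4]. A logger that reacts to noise will imitate a planted signal.

*Step 1: functions of signs.* For $1\le k\le T$ and $0\le i\le T$, introduce stages $(k,i,A)$ and $(k,i,B)$, carrying independent uniform signs $\alpha_{ki}$ and $\beta_{ki}$. Order the $M=2T(T+1)$ stages by increasing $k$, then decreasing $i$, with $A$ before $B$. Let $E^A_{ki}$ and $E^B_{ki}$ average over the signs of all later stages.

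Consider words $y$ of length $i\le T$, with letters $\omega\in\{\pm1\}^T$. Put $u(\varnothing)=\prod_l(1-4\beta_{l0})$. For $i<T$, define
$$c_k(y)=-\alpha_{ki}(2+\beta_{ki})\,E^B_{ki}[u(y)]\prod_{l>k}(1-4\beta_{l,i+1}),\qquad u(y\omega)=4\sum_k\omega_kc_k(y).$$
For $i=T$, put $c_k(y)=0$. We claim that, for $y$ of length $i$,
$$E^A_{ki}[(4+\beta_{ki})u(y)]=0\ \ \text{for all }k,\qquad E^B_{ki}[u(y)]=0\ \ \text{for }k\le i,\qquad|u(y)|\le65^T. \tag{18}$$

The first identity holds at the root because $(4+\beta)(1-4\beta)$ has mean zero. To pass to length $i+1$, consider $c_k(y)$ and a block index $l$.

- If $l>k$, then $c_k(y)$ involves $\beta_{l,i+1}$ only through the factor $1-4\beta_{l,i+1}$, and the same calculation applies.
- If $l\le k$, then $c_k(y)$ is odd in the later sign $\alpha_{ki}$, on which $u(y)$ does not depend. So $E^B_{l,i+1}c_k(y)=0$.

This proves the first identity. It also proves the second by induction, since the induction hypothesis gives $c_k(y)=0$ for $k\le i$.

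For the bound, expand $u(y)$ over sequences $k_1<\dots<k_i$. Each term has $i$ factors bounded by 12 and one factor $1-4\beta$ for each block. Thus $|u(y)|\le\binom Ti12^i5^T\le65^T$.

Now define
$$h(y,\omega)=u(y)-\sum_k\omega_kc_k(y),\qquad\varphi^A_{ki}=1+\frac{\alpha_{ki}\omega_k}2,\qquad\varphi^B_{ki}=1+\frac{\beta_{ki}-\alpha_{ki}\omega_k}2.$$
Then $|h|\le2\cdot65^T$. The averages of $\varphi^A_{ki}h$ and $\varphi^B_{ki}h$ over $\omega$ are, respectively,
$$u-\alpha_{ki}c_k/2\qquad\text{and}\qquad\{(2+\beta_{ki})u+\alpha_{ki}c_k\}/2.$$
By (18) and the definition of $c_k$,
$$E^e_{ki}\big[\operatorname{avg}_\omega\varphi^e_{ki}\,h(y,\omega)\big]=0\qquad\text{for }e\in\{A,B\}\text{ and }|y|=i. \tag{19}$$

*Step 2: the MDPs.* Let
$$N=\lfloor e^{L_*/(3M)}\rfloor,\qquad\theta=\frac{1}{64\cdot65^T}\sqrt{\frac{CH\log N}n}.$$
For small $c$, we have $\log N\ge L_*/(6M)$ and $N\ge2500M^4$.

Layer $i$ consists of states $(\xi,y,v)$ with $\xi\in\{\pm1\}^{M\times N}$, $|y|=i$, and a label $v$ from a large finite set. A *type map* divides the labels evenly among the letters $\omega$. Given $j\in[N]^M$, read the sign of stage $s$ as $\xi_{s,j_s}$.

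A move from $s^0$ leads to a uniform state of layer 0. A move from $(\xi,y,v)$ of type $\omega$ has three outcomes:

- with probability $1/2$, it leads to $(\xi,y\omega,v')$ with a fresh uniform label, or to bad if $i=T$;
- with probability $1/4+\theta h(y,\omega)$, it leads to good;
- with probability $1/4-\theta h(y,\omega)$, it leads to bad.

This is the *planted* MDP with index $j$. The *null* MDP replaces $\theta$ by zero and has value function $q_0$.

Since $u(y)=u(y\omega)/4+h(y,\omega)$ for $i<T$, and $u=h$ for $i=T$, the planted value on the layers is $q_0+\theta Hu/2$. It does not depend on the type map. The root function has mean one, so every planted return exceeds the null return by $\theta H/4$. In all these MDPs, $d$ is uniform on layer $i$, with mass $4^{-i-1}$.

*Step 3: logging.* Split block $k$, of length $n_k$, into its $2(T+1)$ stages. In stage $(k,i,e)$, sample layer $i$ with a fixed probability per round, chosen so that the expected count is $n_k4^{-i-1}/C$. Within the layer, use density $\varphi^e_{ki}$ relative to the uniform law.

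The per-round probability can be kept at most $1/2$. Indeed, the required stage lengths total at most $4n_k/(3C)+2(T+1)\le n_k$.

The average of $\varphi^A_{ki}$ and $\varphi^B_{ki}$ is $1+\beta_{ki}/4\ge3/4$. Hence, for each union of consecutive blocks, $\tau_I$ is at most $C$ and does not depend on the type map. Collect all these weights in $\Omega$ and all the value functions in $\mathcal Q$. Then $|\Omega|\le2T^2N^M$ and $|\mathcal Q|\le N^M+1$, so $\log(|\Omega||\mathcal Q|)\le3M\log N\le L_*$.

*Step 4: indistinguishability.* First erase the labels from the data. Let $\mathbf P$ be the planted law with $j$ uniform.

Under the null, the logger draws $j_s$ at the start of stage $s$. It uses the conditional law of $j_s$ under $\mathbf P$, given the earlier indices and earlier data. This is a permitted adaptive logger, and Step 3 applies to every realized $j$. Call the resulting law $\mathbf Q$.

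Fix $s$ and $j_{\le s}$. For a round $t$ up to the end of stage $s$, let $P_t^j$ and $Q_t$ be the planted and null laws of its observation. Let $\bar P_t$ be obtained from $P_t^j$ by averaging the signs after stage $s$. By (19), $\bar P_t=Q_t$ throughout stage $s$.

By the chain rule, the contribution of stage $s$ to $\mathrm{KL}(\mathbf P\|\mathbf Q)$ is at most the expected KL divergence between $\mathbb E_{j_{>s}}\prod_tP_t^j$ and $\prod_t\bar P_t$. That divergence is at most the $\chi^2$ divergence
$$\mathbb E_{j,j'}\prod_t\sum_z\frac{P_t^j(z)P_t^{j'}(z)}{\bar P_t(z)}-1, \tag{20}$$
where $j,j'$ are independent uniform extensions of $j_{\le s}$.

If $j$ and $j'$ differ in every coordinate after $s$, their later signs are independent under uniform $\xi$. Every factor in (20) then equals one. The complementary event has probability at most $M/N$.

For arbitrary $j$, the laws $P_t^j$ and $\bar P_t$ agree with $Q_t$ except on moves from a layer to good or bad. There, their relative errors are at most $8\theta65^T\le1/2$. The expected number of such moves is at most $2n/(CH)$. By Cauchy–Schwarz, the product in (20) is at most
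$$\exp\{1024\,\theta^2\,65^{2T}n/(CH)\}\le\sqrt N.$$
Summing over stages gives $\mathrm{KL}(\mathbf P\|\mathbf Q)\le M^2/\sqrt N\le1/50$. By Pinsker's inequality, the total variation distance is at most $1/10$.

Now restore the labels, and draw the type map uniformly under both laws. At most $2n$ labels are freshly drawn. Drawing them without replacement within types changes each law by an amount that vanishes as the label set grows. After averaging over the type map, these distinct labels are uniform and independent of the label-free data. For a large label set, the total variation distance is therefore at most $1/3$.

Every test between the two mixtures thus has an error probability of at least $1/3$. So, on some component, $\hat J$ errs by at least $\theta H/8$ with probability at least $1/3$. Finally, $\theta H/8\ge c^T\sqrt{CH^3L_*/n}$ for small $c$. ∎
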